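\documentclass[10pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathbb D}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Screening in graph-based log-gases and\\ Tracy--Widom laws with a renormalized $\beta$}
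\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider several species of particles on the real line in polynomial external fields, with a logarithmic repulsion given by a positive definite matrix with non-negative entries. An example is a Hermitian multi-matrix model whose limiting distribution solves the graph-based equilibrium problem of Delvaux and Kuijlaars at any temperature. The supports of the species may overlap. We prove that at a square root edge of one species that lies inside the bulk of others, the extreme particles converge to the stochastic Airy spectrum with a \emph{renormalized} parameter $\beta$, equal to a Schur complement of the interaction matrix. We assume that each screening species has exponent $2$ and interacts with no third species that is active at the edge. For two Gaussian Hermitian matrices coupled by $|\det(M_1\otimes I-I\otimes M_2)|^{\gamma}$, $0<\gamma<2$, an extreme eigenvalue has the Tracy--Widom law with $\beta=2$ if the edge is outside the other spectrum, and with $\beta=2-\gamma^2/2$ if it is in its interior. In the graph-based model the value $\beta=3/2$ occurs. A main ingredient of the proof is a maximum principle for vector equilibrium problems. It gives rigidity of the potentials with error $O(\log n)$, without any regularity assumption on the equilibrium measures.
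\end{abstract}

\section{Introduction}

The subject of this paper is a gas of several species of particles on the real line, and the behavior of one species at the end of its spectrum. For a single species the answer is well known. If two particles repel each other through a factor $|x-y|^\beta$, then for large classes of external fields the extreme particles converge to the spectrum of the stochastic Airy operator with the same $\beta$, see \cite{Bek,BEY,KRV,RRV}. For unitary invariant Hermitian matrices one has $\beta=2$, and this stays true if several matrices are coupled by a small polynomial interaction \cite{FG}.

Several species appear in the work of Delvaux and Kuijlaars \cite{DK} on non-intersecting Brownian motions with $p$ starting and $q$ ending points. They proved that at low temperature the limiting distribution of the paths solves a vector equilibrium problem. There is one measure for each edge of a bipartite tree, and measures on adjacent edges repel each other with half strength. In the classical Angelesco problem the measures live on disjoint conductors. Here they all live on the whole real line, and only the external fields keep them apart.

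This equilibrium problem makes sense at every temperature, and it always describes the large $n$ limit of a Hermitian multi-matrix model, see Example~\ref{ex:graph}. When the temperature is raised, the supports can penetrate each other. An edge of one spectrum may then lie in the bulk of another. Our goal is to find the fluctuations at such an edge. We stress that the results concern this gas and not the Brownian paths, which are determinantal at every temperature. For the edge statistics of the latter see \cite{Huang}.

We find that the symmetry class of the matrices no longer determines $\beta$. The simplest instance is a pair of Hermitian matrices of sizes $n$ and $2n$, with density proportional to
\begin{equation}\label{eq:intro}
|\det(M_1\otimes I-I\otimes M_2)|^{\gamma}\,e^{-\frac n2\Tr M_1^2-\frac n2\Tr M_2^2},\qquad 0<\gamma<2 .
\end{equation}
The eigenvalues of $M_1$ follow a semicircle law. Its largest eigenvalue, however, has in the limit the Tracy--Widom law with
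\[
\beta=2-\gamma^2/2 .
\]
Every $\beta\in(0,2)$ is obtained in this way from a unitary invariant model. With other sizes and shifted Gaussian weights, one matrix can have different values of $\beta$ at the two ends of its spectrum.

The reason is screening. Near their edge the eigenvalues of $M_1$ are about $n^{-2/3}$ apart, while those of $M_2$ are about $n^{-1}$ apart. The second species therefore acts as a conductor, and it cancels a fixed part of the repulsion within the first one. We prove this for any number of species, under a local hypothesis at the edge (Definition~\ref{def:regular}).

\section{Statement of results}

\subsection{Assumptions}

\begin{assumption}\label{ass}
The $d\times d$ matrix $B=(\beta_{ij})$ is symmetric and positive definite, and all $\beta_{ij}\ge0$. Each of $Q_1,\dots,Q_d$ is a real polynomial of even degree at least $2$ with positive leading coefficient. The numbers of particles satisfy $n_i=m_in+O(1)$ as $n\to\infty$, with fixed $m_i>0$.
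\end{assumption}

This assumption is in force throughout. We consider particles $x_{i,a}\in\R$, for $i=1,\dots,d$ and $a=1,\dots,n_i$, with joint density
\begin{equation}\label{eq:gas}
\frac1{Z_n}\prod_{i}\prod_{a<b}|x_{i,a}-x_{i,b}|^{\beta_{ii}}
\prod_{i<j}\prod_{a,b}|x_{i,a}-x_{j,b}|^{\beta_{ij}}
\prod_{i,a}e^{-nQ_i(x_{i,a})}.
\end{equation}
We say that species $i$ and $j$ \emph{interact} if $\beta_{ij}>0$. If all $\beta_{ii}=2$, then \eqref{eq:gas} is the eigenvalue density of Hermitian matrices $M_i$ of size $n_i$, distributed according to
\[
\prod_{i<j}|\det(M_i\otimes I-I\otimes M_j)|^{\beta_{ij}}\prod_i e^{-n\Tr Q_i(M_i)}\,dM_i .
\]

\begin{example}\label{ex:graph}
In the setting of \cite{DK} the species are the edges $i=(a_{k(i)},b_{l(i)})$ of a bipartite tree on starting points $a_1,\dots,a_p$ and ending points $b_1,\dots,b_q$, and the $m_i$ are the transition numbers. We take $\beta_{ii}=2$, $\beta_{ij}=1$ for adjacent edges, $\beta_{ij}=0$ otherwise, and
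\[
Q_i(x)=\frac{\big(x-(1-t)a_{k(i)}-tb_{l(i)}\big)^2}{2Tt(1-t)},\qquad 0<t<1,\quad T>0.
\]
We call this the \emph{graph-based gas}. The density of the Brownian paths at time $t$ is a product of two determinants. Laplace expansion turns it into a signed sum over the assignments of a starting and an ending point to each particle. Up to a constant, \eqref{eq:gas} is the modulus of a term with the prescribed transition numbers.
\end{example}

\subsection{Equilibrium problem}

Write $U^\mu(z)=\int\log\frac1{|z-x|}\,d\mu(x)$ and $I(\mu,\nu)=\int U^\mu d\nu$. The functional
\begin{equation}\label{eq:energy}
\frac12\sum_{i,j}\beta_{ij}I(\mu_i,\mu_j)+\sum_i\int Q_i\,d\mu_i
\end{equation}
has a unique minimizer $(\mu_1,\dots,\mu_d)$ among positive measures on $\R$ with masses $m_i$, and the $\mu_i$ have compact support \cite{BKMW}. In Example~\ref{ex:graph} this is exactly the equilibrium problem of \cite{DK}. The minimizer is characterized by the existence of constants $\ell_i$ such that
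\[
\varphi_i(z)=\sum_j\beta_{ij}U^{\mu_j}(z)+\Re Q_i(z)-\ell_i
\]
satisfies
\begin{equation}\label{eq:EL}
\varphi_i\ge0\quad\text{on }\R,\qquad \varphi_i=0\quad\text{on }\supp\mu_i ,
\end{equation}
see \cite{BKMW} and Lemma~\ref{lem:cont}. We call species $i$ \emph{active} at $x\in\R$ if $\varphi_i(x)=0$.

\begin{definition}\label{def:regular}
Let $x_*\in\R$, and let $S$ be the set of species $j\ne i$ that interact with $i$ and are active at $x_*$. We call $x_*$ a \emph{regular left edge} of species $i$ if the following hold.
\begin{enumerate}
\item[(a)] Near $x_*$ the measure $\mu_i$ has density $\frac1\pi h(x)\sqrt{(x-x_*)_+}$, where $h$ is real analytic and $c_*:=h(x_*)>0$.
\item[(b)] For each $j\in S$, the point $x_*$ is in the interior of $\supp\mu_j$, we have $\beta_{jj}=2$, and no species $k\notin\{i,j\}$ that interacts with $j$ is active at $x_*$.
\end{enumerate}
Regular right edges are defined by reflection. The \emph{renormalized exponent} at $x_*$ is
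\begin{equation}\label{eq:betastar}
\beta_*=\beta_{ii}-\frac12\sum_{j\in S}\beta_{ij}^2 .
\end{equation}
\end{definition}

By (b), the block $B_{SS}$ is twice the identity. Hence $\beta_*$ is the Schur complement $\beta_{ii}-B_{iS}B_{SS}^{-1}B_{Si}$, and so $\beta_*>0$. Nothing is assumed about the measures away from $x_*$.

\subsection{Edge statistics}

Let $\Lambda_1(\beta)<\Lambda_2(\beta)<\cdots$ be the eigenvalues of the stochastic Airy operator $-\frac{d^2}{dx^2}+x+\frac2{\sqrt\beta}b'(x)$ on the half-line, where $b'$ is white noise. The Tracy--Widom law $\mathrm{TW}_\beta$ is the law of $-\Lambda_1(\beta)$. Ram\'irez, Rider and Vir\'ag \cite[Theorem 1.1]{RRV} proved the following for every $\beta>0$ and $k\ge1$. If $y_1>\dots>y_n$ have density proportional to $\prod_{a<b}|y_a-y_b|^\beta\prod_a e^{-\beta y_a^2/4}$, then
\begin{equation}\label{eq:RRV}
\big(n^{1/6}(2\sqrt n-y_l)\big)_{l=1}^k\longrightarrow\big(\Lambda_l(\beta)\big)_{l=1}^k\qquad\text{in distribution.}
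\end{equation}
Our main result is the following.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, let $x_*$ be a regular left edge of species $i$. Fix a sufficiently small $\delta>0$, and let $x_1<x_2<\cdots$ be the particles of species $i$ in $(x_*-\delta,\infty)$. Then for every $k\geq 1$, as $n\to\infty$,
\[
\big((c_*n)^{2/3}(x_l-x_*)\big)_{l=1}^k\longrightarrow\big(\Lambda_l(\beta_*)\big)_{l=1}^k\qquad\text{in distribution,}
\]
with $\beta_*$ given by \eqref{eq:betastar}. The reflected statement holds at a regular right edge.
\end{theorem}

The proof is prepared in Sections~\ref{sec:equil}--\ref{sec:screening} and is completed in Section~\ref{sec:proof}.

\subsection{Rigidity and a maximum principle}

The next two theorems need no regularity of the equilibrium measures. Let $\xi_i=\sum_a\delta_{x_{i,a}}$, and put
\[
\br z=n+|z|+|\Im z|^{-1},\qquad z\in\C\setminus\R .
\]

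\begin{theorem}\label{thm:rigid}
Under Assumption~\ref{ass}, for every $D>0$ there is $C>0$ such that for large $n$, with probability at least $1-n^{-D}$, the following hold for every $i$.
\begin{enumerate}
\item[\rm(a)] $|U^{\xi_i}(z)-nU^{\mu_i}(z)|\le C\log\br z$ for all $z\in\C\setminus\R$.
\item[\rm(b)] Every particle $x$ of species $i$ lies in $[-n,n]$ and satisfies $n\varphi_i(x)\le C\log n$.
\item[\rm(c)] $|\xi_i((-\infty,t])-n\mu_i((-\infty,t])|\le C\log^2n$ for all $t\in\R$.
\end{enumerate}
\end{theorem}

It rests on a deterministic statement: approximate variational conditions determine the potentials in the supremum norm.

\begin{theorem}\label{thm:max}
Let $B$ be any real symmetric positive definite matrix. For $i=1,\dots,d$ let $\nu_i,\tilde\nu_i$ be positive measures on $\C$ with compact supports, continuous potentials and $\nu_i(\C)=\tilde\nu_i(\C)>0$. Put $H_i=\sum_j\beta_{ij}(U^{\nu_j}-U^{\tilde\nu_j})$. Suppose that for some $\eps>0$ and some real $c_1,\dots,c_d$,
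\[
H_i\le c_i+\eps\quad\text{on }\supp\nu_i,\qquad H_i\ge c_i-\eps\quad\text{on }\supp\tilde\nu_i .
\]
Then $|U^{\nu_i}-U^{\tilde\nu_i}|\le C\eps$ on $\C$ and $|c_i|\le C\eps$ for all $i$, where $C$ depends only on $B$.
\end{theorem}

\subsection{Special cases}

\subsubsection{Two Gaussian matrices}

Let $d=2$, $\beta_{11}=\beta_{22}=2$, $\beta_{12}=\gamma\in(0,2)$ and $Q_i(x)=(x-a_i)^2/(2T)$. For $\gamma=1$ this is, after renaming the parameters, the graph-based gas with one starting and two ending points. Here regularity can be checked for all values of the parameters.

\begin{corollary}\label{cor:two}
For all $a_1,a_2\in\R$ and $T,m_1,m_2>0$, the supports of $\mu_1$ and $\mu_2$ are intervals.
\begin{enumerate}
\item[\rm(a)] Let $x_*$ be an endpoint of $\supp\mu_1$ that is not an endpoint of $\supp\mu_2$. Then $x_*$ is a regular edge. The corresponding extreme eigenvalues of $M_1$ converge as in Theorem~\ref{thm:main}, with $\beta_*=2$ if $x_*\notin\supp\mu_2$, and $\beta_*=2-\gamma^2/2$ if $x_*\in\supp\mu_2$.
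\item[\rm(b)] If $a_1=a_2$ and $m_1<m_2$, then both endpoints of $\supp\mu_1$ are in the interior of $\supp\mu_2$.
\item[\rm(c)] If $m_1=m_2$ and $a_1=-a_2$ is non-zero and small enough, then one endpoint of $\supp\mu_1$ is in the interior of $\supp\mu_2$ and the other one is outside $\supp\mu_2$.
\end{enumerate}
\end{corollary}

The model \eqref{eq:intro} is an instance of (b).

\subsubsection{Two starting and two ending points}

For $p=q=2$ the tree is a path with three edges, which we number consecutively.

\begin{corollary}\label{cor:zigzag}
Consider the graph-based gas with $p=q=2$ and $m_3<m_1<m_2+m_3$. If $T$ is large enough, then the supports are intervals and $\supp\mu_3\subset\supp\mu_1\subset\supp\mu_2$. Both edges of species $2$ are regular with $\beta_*=2$. Both edges of species $1$ are regular with $\beta_*=3/2$.
\end{corollary}

\subsubsection{A general tree}

In Example~\ref{ex:graph}, $B$ is the Gram matrix of the vectors $\mathbf e_{a_{k(i)}}-\mathbf e_{b_{l(i)}}$ in $\R^{p+q}$. Consider the forest formed by all vertices and by the edges $j\neq i$ that are active at $x_*$. Let $r$ and $s$ be the numbers of vertices in the two components that are joined by the edge $i$. Projecting onto the vectors that are constant on each component, we see that the Schur complement equals
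\[
\frac1r+\frac1s .
\]
Theorem~\ref{thm:main} covers regular edges, for which $r,s\le2$. We expect the same formula for all $r$ and $s$, for instance the value $4/3$ for species $3$ in Corollary~\ref{cor:zigzag}. We do not prove this. The screening medium would then itself be an interacting mixture.

\subsubsection{Comparison with earlier work}

Large deviation principles for ensembles of the type \eqref{eq:gas} on compact sets are in \cite{BLW}. The finer results of \cite{BGK,FG} are for one-species repulsion combined with additional interactions that are smooth. In \eqref{eq:gas} with overlapping supports the coupling is singular, and the density is not log-concave, because particles of different species can pass each other. A solvable two-species gas on the circle, with its screening sum rules, is studied in \cite{FS}. Rigidity for one species is known, see \cite{BEY,BMP}. We know of no earlier edge limit for overlapping species with a positive definite interaction matrix.

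The term $-\beta_{ij}^2/2$ in \eqref{eq:betastar} is the cross exponent in the Fisher--Hartwig formula. That formula was proved for the Gaussian weight by Krasovsky \cite{Kra}, and its electrostatic meaning is explained in \cite{FF}. It cannot be applied here. Given the other species, a screening species sees a random weight with a number of zeros of order $n$ inside its own bulk.

\subsection{About the proof of Theorem \ref{thm:main}}

There are three steps. First, the conditional law of a single particle shows that a typical configuration satisfies \eqref{eq:EL} up to $O(\log n/n)$. Then Theorem~\ref{thm:max} gives Theorem~\ref{thm:rigid}. One-particle arguments of this kind were used for Coulomb gases by Ameur \cite{Ame} and Thoma \cite{Tho}. The convex function in the proof of Theorem~\ref{thm:max} is borrowed from the theory of reflection in convex polyhedra \cite{DI,KP,KV}.

Second, we integrate out the screening species. We prove a relative form of the Fisher--Hartwig formula that only needs the weight to be rigid. On short scales we compare Christoffel functions, in the spirit of Lubinsky \cite{Lub}. On longer scales we use the loop equation, as in \cite{Joh}.

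The first $(\log n)^{10}$ particles are then close to a $\beta_*$-ensemble in a random external field. In the third step we enclose this ensemble, in the stochastic order, between two small translates of a Gaussian $\beta_*$-ensemble.

\subsection{Outline of the rest of the paper}

Section~\ref{sec:equil} contains the potential theory, including the proofs of Theorem~\ref{thm:max} and of the two corollaries. The three steps are carried out in Sections~\ref{sec:rigid}, \ref{sec:screening} and \ref{sec:proof}. The letters $C$ and $c$ denote positive constants, independent of $n$, that may change from line to line, and $n$ is always large.

\section{Properties of the equilibrium measures}\label{sec:equil}

\subsection{Proof of Theorem \ref{thm:max}}

Choose a basis $\mathbf b_1,\dots,\mathbf b_d$ of $\R^d$ with $\mathbf b_i\cdot\mathbf b_j=\beta_{ij}$, and a vector $\mathbf c$ with $\mathbf b_i\cdot\mathbf c=c_i$. The function
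\[
\mathbf u(z)=\sum_j\big(U^{\nu_j}(z)-U^{\tilde\nu_j}(z)\big)\mathbf b_j-\mathbf c
\]
is continuous on the Riemann sphere, is harmonic near $\infty$, and has $\mathbf u(\infty)=-\mathbf c$. By hypothesis,
\begin{equation}\label{eq:uhyp}
\mathbf b_j\cdot\mathbf u\le\eps\quad\text{on }\supp\nu_j,\qquad \mathbf b_j\cdot\mathbf u\ge-\eps\quad\text{on }\supp\tilde\nu_j .
\end{equation}
It suffices to prove that $|\mathbf u|\le C\eps$.

Let $E$ run over all intersections of hyperplanes $\mathbf b_j^\perp$, including $\R^d$, and let $\Pi_E$ be the orthogonal projection onto $E$. Let $\theta$ be the smallest non-zero number among the $|\Pi_E\mathbf b_j|$, and let $b=\max_j|\mathbf b_j|$. Put $t_d=0$ and $t_{k-1}=t_k+\theta^{-2}(2+b\sqrt{t_k})^2$, and define
\[
\Psi(\mathbf y)=\max_E\big(|\Pi_E\mathbf y|^2+\eps^2t_{\dim E}\big).
\]
Suppose that the maximum is attained at $E$, with $\dim E=k$, and put $\mathbf p=\Pi_E\mathbf y$. Comparison with $\R^d$ gives $|\mathbf y-\mathbf p|\le\eps\sqrt{t_k}$. If $\mathbf b_j\cdot\mathbf p\ne0$, then comparison with $E\cap\mathbf b_j^\perp$ gives
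\[
\frac{(\mathbf b_j\cdot\mathbf p)^2}{|\Pi_E\mathbf b_j|^2}\ge\eps^2(t_{k-1}-t_k),
\]
so that $|\mathbf b_j\cdot\mathbf p|\ge\eps(2+b\sqrt{t_k})$. Hence
\begin{equation}\label{eq:sign}
\pm\mathbf b_j\cdot\mathbf p>0\quad\Longrightarrow\quad\pm\mathbf b_j\cdot\mathbf y\ge2\eps .
\end{equation}

Now let $\Psi\circ\mathbf u$ attain its maximum over the sphere at $z_0$. Let $E$ be a maximizing subspace for $\mathbf u(z_0)$, and let $\mathbf p=\Pi_E\mathbf u(z_0)$. Then $|\Pi_E\mathbf u(z)|\le|\mathbf p|$ for all $z$. Suppose that $\mathbf p\ne0$. The function
\[
f=\mathbf p\cdot\mathbf u=\sum_j(\mathbf b_j\cdot\mathbf p)(U^{\nu_j}-U^{\tilde\nu_j})-\mathbf p\cdot\mathbf c
\]
attains its maximum $|\mathbf p|^2$ exactly on the closed set $Z=\{z:\Pi_E\mathbf u(z)=\mathbf p\}$. For $z\in Z$ the subspace $E$ is again maximizing for $\mathbf u(z)$. By \eqref{eq:uhyp} and \eqref{eq:sign}, $Z$ is disjoint from $\supp\nu_j$ if $\mathbf b_j\cdot\mathbf p>0$, and from $\supp\tilde\nu_j$ if $\mathbf b_j\cdot\mathbf p<0$. Thus $f$ is subharmonic near every point of $Z$, and $Z$ is open by the maximum principle. So $Z$ is the whole sphere. This is impossible, since $\mathbf b_j\cdot\mathbf p\ne0$ for some $j$ and the supports are not empty.

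Therefore $\mathbf p=0$, and $|\mathbf u|^2\le\Psi\circ\mathbf u\le\eps^2t_0$. \qed

\subsection{Variational conditions}

We write $F_i(z)=\int\frac{d\mu_i(x)}{z-x}$.

\begin{lemma}\label{lem:cont}
The conditions \eqref{eq:EL} hold without exceptional sets. Each $U^{\mu_i}$ is Lipschitz on $\R$, and
\begin{equation}\label{eq:Fbound}
|F_i(z)|\le C\log(2+|\Im z|^{-1}).
\end{equation}
In particular $|U^{\mu_i}(z)-U^{\mu_i}(z')|\le C|z-z'|^{1/2}$ whenever $|z-z'|\le1$.
\end{lemma}

\begin{proof}
By \cite{BKMW} we have $\varphi_i\ge0$ quasi-everywhere on $\R$, and $\varphi_i\le0$ almost everywhere for $\mu_i$. Since all $\beta_{ij}\ge0$, the function $\varphi_i$ is lower semicontinuous, so $\varphi_i\le0$ on $\supp\mu_i$. The value of a potential at $x\in\R$ is the limit of its averages over $[x-\eta,x+\eta]$, so $\varphi_i\ge0$ on all of $\R$. On $\supp\mu_i$ the equation $\varphi_i=0$ shows that $U^{\mu_i}$ is upper as well as lower semicontinuous. By the continuity principle \cite[Theorem II.3.5]{ST}, it is continuous on $\C$.

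Apply Theorem~\ref{thm:max} to $\tilde\nu_i=\mu_i$ and the translates $\nu_i$ of $\mu_i$ by $s\in[-1,1]$. Here $H_i(x)=\varphi_i(x-s)-\varphi_i(x)+Q_i(x)-Q_i(x-s)$, so we may take $c_i=0$ and $\eps=C|s|$. It follows that $|U^{\mu_i}(z-s)-U^{\mu_i}(z)|\le C|s|$ on $\C$. Hence $\Re F_i$ is bounded and $|F_i'(z)|\le C/|\Im z|$. Integration in the vertical direction gives \eqref{eq:Fbound}.
\end{proof}

\subsection{Behavior near a regular edge}\label{subsec:edge}

Let $x_*=0$ be a regular left edge of species $i$. Let $S'$ be the set of species outside $S\cup\{i\}$ that interact with a member of $S\cup\{i\}$. We take $\delta>0$ so small that on $[-\delta,\delta]$ part (a) of Definition~\ref{def:regular} holds with $h>0$, that $\varphi_j=0$ there for $j\in S$, and that $\varphi_k>0$ there for $k\in S'$. Put
\[
Q_*=Q_i-\frac12\sum_{j\in S}\beta_{ij}Q_j,\qquad \beta_k^*=\beta_{ik}-\frac12\sum_{j\in S}\beta_{ij}\beta_{jk}\quad(k\in S').
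\]

\begin{lemma}\label{lem:edge}
We have $\varphi_i(x)\ge c|x|^{3/2}$ on $[-\delta,0]$, and near $0$
\begin{equation}\label{eq:psiprime}
Q_*'(z)-\beta_*F_i(z)-\sum_{k\in S'}\beta_k^*F_k(z)=-\beta_*h(z)\sqrt{-z}.
\end{equation}
For each $j\in S$ there is $\sigma_j>0$ such that $\varphi_j(z)=-2\sigma_j|\Im z|+O(|z|^2)$ as $z\to0$.
\end{lemma}

\begin{proof}
The left side of \eqref{eq:psiprime} is $2\partial_z\psi$, where $\psi=\varphi_i-\frac12\sum_{j\in S}\beta_{ij}\varphi_j$. The two sides have the same jump across $\R$ near $0$, so their difference is analytic and real on $\R$. Both sides have real part zero on $(0,\delta)$, since $\psi=0$ there. This proves \eqref{eq:psiprime}. The lower bound follows by integration, because $\psi=\varphi_i$ on $[-\delta,\delta]$.

By Schwarz reflection, $\varphi_j=-2\Im g_j$ in an upper half disk around $0$, where $g_j$ is analytic near $0$ and real on $\R$. The measure $\sum_k\beta_{jk}\mu_k$ has density $\frac2\pi g_j'$ there. Thus $2g_j'(x)\ge\beta_{ij}h(x)\sqrt x$ for small $x>0$, and this forces $\sigma_j:=g_j'(0)>0$.
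\end{proof}

\subsection{Proofs of Corollaries \ref{cor:two} and \ref{cor:zigzag}}

For a quadratic $Q(x)=\frac{\alpha}2(x-a)^2+\text{const}$ with $\alpha>0$, let $\mathrm{sc}[\beta,Q,m]$ be the semicircle law with density $\frac{\alpha}{\pi\beta}\sqrt{(R^2-(x-a)^2)_+}$, where $R^2=2\beta m/\alpha$. It has mass $m$. If $U$ is its potential, then $\beta U+Q$ is constant on the support, and increases away from it at the rate $\alpha\sqrt{(x-a)^2-R^2}$.

\begin{proof}[Proof of Corollary \ref{cor:two}]
Put $\bar\beta=2-\gamma^2/2$, $\bar Q=Q_1-\frac\gamma2Q_2$ and
\[
\psi_1=\varphi_1-\tfrac\gamma2\varphi_2=\bar\beta U^{\mu_1}+\Re\bar Q+\text{const}.
\]
Then $\psi_1''\ge(1-\gamma/2)/T>0$ on $\R\setminus\supp\mu_1$. Suppose that $\varphi_1$ vanishes at both ends of an open interval that is disjoint from $\supp\mu_1$. Then $\psi_1\le0$ at the ends, so $\psi_1<0$ inside, and so $\varphi_2>0$ inside. Thus the interval carries no mass of either measure. Then $\varphi_1$ is strictly convex on it and hence negative, contrary to \eqref{eq:EL}. It follows that $\supp\mu_1$ is an interval and that $\varphi_1>0$ outside it. The same holds for species $2$.

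(a) We may assume that $x_*=0$ is the left endpoint. Part (b) of Definition~\ref{def:regular} holds, with $S=\emptyset$ or $S=\{2\}$. Put $\psi=\varphi_1$ in the first case and $\psi=\psi_1$ in the second. In both cases $\psi-\beta_*U^{\mu_1}$ is harmonic near $0$, we have $\psi=0$ to the right of $0$, and $\psi''\ge c$ to the left of $0$. Schwarz reflection of $\zeta\mapsto\psi(\zeta^2)$ and the symmetry $\psi(\bar z)=\psi(z)$ give
\begin{equation}\label{eq:puiseux}
\psi(z)=\Im\big(z^{1/2}g(z)\big),\qquad 0<\arg z<2\pi,
\end{equation}
with $g$ real analytic near $0$. Since $\psi$ is Lipschitz on $\R$, we have $g(0)=0$. Then $\psi''\ge c$ forces $g'(0)<0$. The density of $\mu_1$ is $-(x^{1/2}g(x))'/(\pi\beta_*)$, so the edge is regular and Theorem~\ref{thm:main} applies. By Theorem~\ref{thm:rigid}(b), with probability tending to $1$ there are no eigenvalues of $M_1$ below $-\delta$.

(b) We may take $a_1=a_2=0$ and $T=1$. Define
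\[
\mu_1=\mathrm{sc}[\bar\beta,\bar Q,m_1],\qquad \mu_2+\tfrac\gamma2\mu_1=\mathrm{sc}[2,Q_2,m_2+\tfrac\gamma2m_1].
\]
The squared radii are $4m_1+2\gamma m_1<4m_2+2\gamma m_1$, and the prefactors of the square roots are $\frac1{\pi(2+\gamma)}$ and $\frac1{2\pi}$. So $\mu_2$ is positive, with the larger interval as its support. The conditions \eqref{eq:EL} hold for $\varphi_2$ and for $\varphi_1=\psi_1+\frac\gamma2\varphi_2$.

(c) By symmetry the supports are $[-u,v]$ and $[-v,u]$. For $a_1=0$ the formulas in (b) give two equal centered semicircle laws. By lower semicontinuity of the energy and uniqueness, the minimizer is weakly continuous in $a_1$. So $u,v>0$ for small $a_1$, and it remains to exclude $u=v$. In that case $\psi_1=0$ on $[-u,u]$, and \eqref{eq:puiseux} with $g(0)=0$ applies to $\psi_1$ at both ends. Then $(\bar Q'(z)-\bar\beta F_1(z))/\sqrt{z^2-u^2}$ is entire and bounded, hence constant. Expansion at infinity gives $\bar Q'(0)=0$, which is false for $a_1=-a_2\ne0$.
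\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:zigzag}]
After scaling, $Q_i(x)=\frac12(x-\eps_i)^2$, where $\eps_i\to0$ as $T\to\infty$. Define the three measures by
\begin{align*}
\mu_1-\tfrac13\mu_3&=\mathrm{sc}[\tfrac32,\,Q_1-\tfrac12Q_2,\,m_1-\tfrac13m_3],\\
\mu_2+\tfrac12(\mu_1+\mu_3)&=\mathrm{sc}[2,\,Q_2,\,m_2+\tfrac12(m_1+m_3)],\\
\mu_3&=\mathrm{sc}[\tfrac43,\,Q_3+\tfrac13Q_1-\tfrac23Q_2,\,m_3].
\end{align*}
For the semicircle law in the $k$th line, let $R_k$ be the radius, $s_k$ the square root in the density, and $\psi_k\ge0$ the function $\beta U+Q$ minus its minimum. We have
\[
R_3^2=4m_3\;<\;R_1^2=6m_1-2m_3\;<\;R_2^2=4m_2+2m_1+2m_3 .
\]
For large $T$ the three intervals are strictly nested, and so $s_3\le s_1\le s_2$. The densities of $\mu_1$ and $\mu_2$ are $(2s_1+s_3)/(6\pi)$ and $(3s_2-s_1-2s_3)/(6\pi)$. They are positive inside the respective intervals. Moreover
\[
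\varphi_2=\psi_2,\qquad\varphi_1=\psi_1+\tfrac12\psi_2,\qquad\varphi_3=\psi_3-\tfrac13\psi_1+\tfrac12\psi_2,
\]
and $\psi_3\ge\psi_1$ by comparison of the derivatives. So \eqref{eq:EL} holds, with strict inequality off the supports. At the edges of species $2$ we have $S=\emptyset$. At the edges of species $1$ we have $S=\{2\}$, and species $3$ is not active.
\end{proof}

\section{First step: Rigidity}\label{sec:rigid}

\subsection{Frozen species}

We will need Theorem~\ref{thm:rigid} also when some species are frozen. For $L\ge1$, we call a measure $\xi_k$ \emph{$L$-rigid} if
\[
|U^{\xi_k}(z)-nU^{\mu_k}(z)|\le L\log\br z,\qquad z\in\C\setminus\R .
\]
Let $J$ be a non-empty set of species. An \emph{$L$-environment} for $J$ consists of an $L$-rigid measure $\xi_k$ for each $k\notin J$ that interacts with a member of $J$. We require $\xi_k$ to be a positive combination of $O(n)$ point masses in $[-n,n]$, of total mass $m_kn+O(1)$, with fixed implied constants.

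The gas in this environment is \eqref{eq:gas} for the species in $J$ only, with $nQ_i$ replaced by $nQ_i+\sum_{k\notin J}\beta_{ik}U^{\xi_k}$. For $i\in J$ and a particle $x$ of species $i$, put
\[
\Phi_i(y)=\exp\Big(n\ell_i-nQ_i(y)-\sum_{k=1}^d\beta_{ik}U^{\xi_k}(y)\Big),\qquad\Phi_i^x(y)=\frac{\Phi_i(y)}{|y-x|^{\beta_{ii}}} .
\]
Given all other particles, the density of $x$ is $\Phi_i^x/\int\Phi_i^x$.

\begin{proposition}\label{prop:frozen}
For every $D>0$ there is $C>0$ such that in every $L$-environment, with probability at least $1-n^{-D}$, the following holds for all $i\in J$. The measure $\xi_i$ is $CL$-rigid, and each particle $x$ of species $i$ satisfies
\[
|x|\le n,\qquad n\varphi_i(x)\le CL\log n,\qquad\Phi_i^x(x)\ge n^{-CL}.
\]
\end{proposition}

We use the Nikolskii inequality of Erd\'elyi, M\'at\'e and Nevai \cite{EMN}. It says that if $f(y)=\prod_k|y-z_k|^{\gamma_k}$ with $z_k\in\C$ and $\gamma_k>0$, then on every compact interval $I$
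\[
\max_If\le C\Big(2+\sum_k\gamma_k\Big)^2\frac1{|I|}\int_If ,
\]
with an absolute constant $C$. Take $|I|=n^{-\deg Q_i}$, so that $nQ_i$ varies by $O(1)$ on $I$ if $I\subset[-3n,3n]$. If $\sum\gamma_k=O(n)$, we obtain
\begin{equation}\label{eq:nikolskii}
f(y)e^{-nQ_i(y)}\le n^C\int_{y-1}^{y+1}fe^{-nQ_i},\qquad|y|\le2n .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:frozen}]
Restricting all particles to $[0,1]$ and using Jensen's inequality, we see that the partition function is at least $e^{-Cn^2}$. The product of all interaction factors is at most $\prod_x(n+|x|)^{Cn}$. Hence
\begin{equation}\label{eq:tail}
\mathbb P(\max|x|\ge s)\le\exp(Cn^2\log n-cns^2)\le e^{-s},\qquad s\ge n .
\end{equation}

By \eqref{eq:nikolskii}, the conditional density of a particle $x$ is at most $n^C$ on $[-2n,2n]$. Also, for any $t>0$, the probability that $|x|\le n$ and that this density is below $t$ at $x$ is at most $2nt$. So there is a constant $A$ such that, with probability at least $1-n^{-D}$, every particle $x$ lies in $[-n,n]$, has distance at least $n^{-A}$ to all other particles and frozen atoms, and satisfies $\Phi_i^x(x)\ge n^{-A}\int\Phi_i^x$. We work on this event. By \eqref{eq:nikolskii} again,
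\begin{equation}\label{eq:fekete}
\Phi_i^x(x)\ge n^{-C}e^{-c_i},\qquad\text{where }e^{-c_i}:=\max_{[-2n,2n]}\Phi_i .
\end{equation}

Let $\eta$ be a negative power of $n$ such that $\eta\le n^{-A-3}$ and $n\eta|Q_i'|\le1$ on $[-2n,2n]$. Let $\bar\xi_k$ be the convolution of $\xi_k$ with the uniform probability measure on $[-\eta,\eta]$, and define $\bar\Phi_i$ as $\Phi_i$ with $\bar\xi_k$ in place of $\xi_k$. Up to $O(1)$, the function $\log\bar\Phi_i$ is a local average of $\log\Phi_i$. For $|y-x|\le\eta$, the separation of the particles gives $\log\bar\Phi_i(y)\ge\log\Phi_i^x(x)-C\log n$. Therefore
\begin{equation}\label{eq:approxEL}
-\log\bar\Phi_i\ge c_i-C\quad\text{on }[-n,n],\qquad-\log\bar\Phi_i\le c_i+C\log n\quad\text{on }\supp\bar\xi_i .
\end{equation}

Let $k$ be frozen and $y\in[-2n,2n]$. Since $\bar\xi_k$ has density $O(n/\eta)$, we have
\[
U^{\bar\xi_k}(y)=U^{\bar\xi_k}(y+\ii\eta/n)+O(1)=nU^{\mu_k}(y)+O(L\log n),
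\]
where the second step uses rigidity and Lemma~\ref{lem:cont}. For $i\in J$ put $\nu_i=(m_in/n_i)\bar\xi_i$ and $\tilde\nu_i=n\mu_i$. Then $U^{\nu_i}(z)-U^{\bar\xi_i}(z)=O(\log(n+|z|))$. With $H_i=\sum_{j\in J}\beta_{ij}(U^{\nu_j}-U^{\tilde\nu_j})$ we find
\[
-\log\bar\Phi_i=H_i+n\varphi_i+O(L\log n)\qquad\text{on }[-2n,2n].
\]
By \eqref{eq:EL} and \eqref{eq:approxEL}, Theorem~\ref{thm:max} applies to the matrix $(\beta_{ij})_{i,j\in J}$ with $\eps=CL\log n$. So $U^{\nu_i}-nU^{\mu_i}$, $H_i$ and $c_i$ are all $O(L\log n)$. The bounds on $\varphi_i(x)$ and $\Phi_i^x(x)$ now follow from \eqref{eq:approxEL} and \eqref{eq:fekete}. Finally, $U^{\xi_i}(z)-U^{\bar\xi_i}(z)=O(\log\br z)$, because at most one particle is closer than $n^{-A}/2$ to $z$, and each of the others contributes $O(n^{-3})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rigid}}

Parts (a) and (b) are Proposition~\ref{prop:frozen} with $J=\{1,\dots,d\}$ and $L=1$. For (c) we may assume that $|t|\le n$. By (a) and the gradient estimate for harmonic functions,
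\begin{equation}\label{eq:stieltjes}
\int\frac{d(\xi_i-n\mu_i)(x)}{t+\ii\eta-x}=O\Big(\frac{\log n}\eta\Big),\qquad n^{-1}\le\eta\le n^2 .
\end{equation}
The integral $\int\arg(t+\ii\eta-x)\,d(\xi_i-n\mu_i)(x)$ is $O(1)$ for $\eta=n^2$. Integrating \eqref{eq:stieltjes} in $\eta$, we see that it is $O(\log^2n)$ for $\eta=1/n$. By \eqref{eq:Fbound} and \eqref{eq:stieltjes}, both $\xi_i$ and $n\mu_i$ give mass $O(\log n)$ to each interval of length $1/n$. Since
\[
\arg(t+\ii/n-x)=\pi\mathbf 1_{x>t}+O\big((1+n|t-x|)^{-1}\big),
\]
part (c) follows. \qed

\section{Second step: Screening by an orthogonal polynomial ensemble}\label{sec:screening}

\subsection{The screening estimate}

Let $0$ be a regular left edge of species $i$, and fix $j\in S$. We write $\gamma=\beta_{ij}$, $N=n_j$ and $\sigma=n\sigma_j$, with $\sigma_j$ from Lemma~\ref{lem:edge}. Fix $\kappa\in(0,1/40]$ and put
\begin{gather*}
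L=(\log n)^{11},\qquad\lambda=(\log n)^{13},\qquad\eps=n^{-2\kappa},\\
r_0=\lambda^2/n,\qquad r_1=n^{-1+\kappa},\qquad r_2=n^{-1+3\kappa},\qquad r_3=n^{-1+4\kappa},\\
I=[-n^{-5/8},n^{-5/8}],\qquad\D=\{z\in\C:|z|<n^{-3/5}\}.
\end{gather*}
A weight is \emph{admissible} if it has the form
\begin{equation}\label{eq:W}
W(z)=\exp\Big(n\ell_j-n\Re Q_j(z)-\sum_{k\ne j}\beta_{jk}U^{\xi_k}(z)\Big)=e^{n\ell_j-n\Re Q_j(z)}\prod_t|z-t|^{\gamma_t}
\end{equation}
for an $L$-environment for $\{j\}$. The points $t$ are the zeros of $W$, and $\gamma_t>0$ is the exponent of $W$ at $t$. At all other points the exponent is $0$.

The particles $y_1,\dots,y_N$ of species $j$ have density proportional to $\prod_{a<b}(y_a-y_b)^2\prod_aW(y_a)$. We write $\E_W$ for the expectation and $P(z)=\prod_a(z-y_a)$. The one-point function is given by the classical formula \cite{Lub}
\begin{equation}\label{eq:christoffel}
\rho_W(y)=\max\Big\{|R(y)|^2W(y):\ R\text{ a polynomial},\ \deg R<N,\ \int_\R|R|^2W=1\Big\}.
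\end{equation}
All estimates below are uniform over admissible weights. The aim of this section is the following result.

\begin{proposition}\label{prop:screening}
Let $W$ come from an $(L/2)$-environment. Let $(a,b)\subset I$ be free of zeros of $W$, with $b-a\ge10r_3$. Put
\[
\Xi(x)=W(x)^{\gamma/2}\,\E_W|P(x)|^\gamma .
\]
Then for every $x'\in[a+r_3,b-r_3]$,
\begin{align}
\Xi(x)&=\Xi(x')\big(1+O(n^{-\kappa/2})\big),&&x\in[a+r_3,b-r_3],\label{eq:sharp}\\
\Xi(x)&\le n^{C_\gamma\kappa}\,\Xi(x'),&&x\in(a,b),\label{eq:crude}
\end{align}
where $C_\gamma=1+6\gamma+2\gamma^2$.
\end{proposition}

\subsection{Weighted polynomials}

For a polynomial $R$, the function $v_R=\log|R|+\frac12\log W$ is subharmonic on $\C$.

\begin{lemma}\label{lem:typical}
For $z\in\D\setminus\R$ we have
\begin{equation}\label{eq:L2}
\big(\E_W\,|v_P(z)-\sigma|\Im z||^2\big)^{1/2}\le CL\log\br z .
\end{equation}
For each of the degrees $N$ and $N+1$ there is a monic polynomial $P_*$ of that degree, with simple zeros $y_a\in[-n,n]$, such that
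\begin{enumerate}
\item[\rm(a)] $v_{P_*}(z)\le\sigma|\Im z|+\lambda$ on $\frac23\D$, and $v_{P_*}(z)\ge\sigma|\Im z|-\lambda$ there if $|\Im z|\ge n^{-4}$;
\item[\rm(b)] $\int_\R P_*^2W\le e^\lambda$, and $P_*'(y_a)^2W(y_a)\ge e^{-\lambda}$ for all $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the event of Proposition~\ref{prop:frozen} with $J=\{j\}$ and $D=10$, we have $2v_P(z)=-n\varphi_j(z)+O(L\log\br z)$. By Lemma~\ref{lem:edge}, $-n\varphi_j=2\sigma|\Im z|+O(1)$ on $\D$. Off this event we use $|v_P(z)|\le Cn\log(\br z+\max|y_a|)$ together with \eqref{eq:tail}. This gives \eqref{eq:L2}.

For $P_*$ take any configuration of $N$ or $N+1$ particles in the same event. The distance from $z$ to a real point increases with $|\Im z|$. So the upper bound in (a) extends to the real line, and for the same reason Lemma~\ref{lem:cont} gives
\[
P_*(y)^2W(y)\le\exp\big(-n\varphi_j(y)+CL\log(n+|y|)\big),\qquad y\in\R .
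\]
This implies the first bound in (b). The second is the lower bound on $\Phi_j^x(x)$ in Proposition~\ref{prop:frozen}.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $\deg R\le N$ and $\int_{-2n}^{2n}|R|^2W\le e^\lambda$.
\begin{enumerate}
\item[\rm(a)] We have $v_R(z)\le\sigma|\Im z|+C\lambda$ on $\frac12\D$.
\item[\rm(b)] If $y\in2I$ and $\int_{y-2r_3}^{y+2r_3}|R|^2W\le1$, then $|R(z)|^2W(z)\le Cn$ for $|z-y|\le1/n$.
\end{enumerate}
In particular $\rho_W\le Cn$ on $2I$.
\end{lemma}

\begin{proof}
(a) Take $P_*$ of degree $N+1$. By \eqref{eq:nikolskii} we have $|R(y_a)|^2W(y_a)\le e^{2\lambda}$. Lagrange interpolation at the $y_a$ then gives $|R(z)|\le e^{2\lambda}|P_*(z)|/|\Im z|$. So $v_R(z)\le\sigma|\Im z|+3\lambda-\log|\Im z|$ on $\frac23\D$. Averaging over circles of radius $1/n$ gives (a).

(b) Let $|z-y|=2/n$ and $\eta=|\Im z|>0$. Consider the half disk with center $\Re z$ and radius $r_3$ that contains $z$. Seen from $z$, its circular arc has harmonic measure $O(\eta/r_3)=O(1/\lambda)$. On its diameter the harmonic measure has density at most $1/(\pi\eta)$. We bound the subharmonic function $2v_R-2\sigma|\Im\cdot|$ at $z$ by its boundary integral, using (a) on the arc and Jensen's inequality on the diameter. This gives $2v_R(z)\le\log(1/\eta)+C$. The Poisson integral over the circle $|z-y|=2/n$ now yields (b). The last claim follows from \eqref{eq:christoffel}.
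\end{proof}

We call $x\in I$ an \emph{isolated point of exponent} $s\in[0,\gamma]$ if
\[
W(x+z)=|z|^s|\omega(z)|^2,\qquad|z|<r_3,
\]
with $\omega$ analytic and free of zeros. Near such a point, weighted polynomials can imitate any function of exponential type slightly below $\sigma$.

\begin{lemma}\label{lem:approx}
Let $x$ be isolated of exponent $s$. Let $f$ be analytic for $|z|<r_3$, with $|f(z)|\le\exp((1-\eps)\sigma|\Im z|+C\lambda)$. Put $g(z)=f(z)e^{-z^2/r_2^2}$. Then there is a polynomial $R$ of degree less than $N$ such that
\begin{gather*}
|R(x+z)\omega(z)-g(z)|\le e^{-cn^\kappa}\qquad\text{for }|\Re z|\le r_3/8,\ |\Im z|\le1/n,\\
\Big(\int_\R|R|^2W\Big)^{1/2}\le\Big(\int_{-r_3}^{r_3}|g(y)|^2|y|^sdy\Big)^{1/2}+e^{-cn^\kappa}.
\end{gather*}
\end{lemma}

\begin{proof}
Take $P_*$ of degree $N$ and put $G(z)=P_*(x+z)\omega(z)$. Choose $u_0\in[r_3/4,r_3/2]$ such that $\pm u_0$ have distance at least $n^{-3}$ to the zeros of $G$. For $|u-u_0|\le n^{-3}/2$ let $\Gamma$ be the boundary of the rectangle $|\Re z|\le u$, $|\Im z|\le r_2$.

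On $\Gamma$ we have $|G(z)|\ge e^{\sigma|\Im z|-2\lambda}$. For $|\Im z|\ge n^{-4}$ this follows from Lemma~\ref{lem:typical}(a), and on the rest of $\Gamma$ from $G'/G=O(n^4)$. Since $\eps\sigma r_2=\sigma_jn^\kappa$ and $r_3/r_2=n^\kappa$, we get
\[
|g/G|\le\exp\big(C\lambda-\eps\sigma|\Im z|-(\Re z)^2/r_2^2\big)\le e^{-cn^\kappa}\qquad\text{on }\Gamma .
\]
Define
\[
R(x+z)=P_*(x+z)\sum_t\frac{g(t)}{G'(t)(z-t)},
\]
where $t$ runs over the zeros of $G$ inside $\Gamma$. These do not depend on $u$. By the residue theorem,
\[
R(x+z)=\mathbf 1_{z\text{ inside }\Gamma}\,\frac{g(z)}{\omega(z)}-\frac{P_*(x+z)}{2\pi\ii}\oint_\Gamma\frac{g(\zeta)}{G(\zeta)}\frac{d\zeta}{\zeta-z}.
\]
For each $z$ with $|\Im z|\le1/n$ we can choose $u$ so that $z$ has distance at least $n^{-3}/4$ to $\Gamma$. The integral is then $O(e^{-cn^\kappa})$. The second claim follows from Lemma~\ref{lem:typical}(b). The first follows from $|G|\le e^{C\lambda}$ in the stated region. This bound comes from Lemma~\ref{lem:typical}(a) for $|z|\ge1/n$, and from the maximum principle for $|z|<1/n$.
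\end{proof}

\subsection{Comparison of one-point functions}

\begin{lemma}\label{lem:transplant}
Let $x$ and $\tilde x$ be isolated points of the same exponent $s$ for admissible weights $W$ and $\tilde W$. Let $\chi\ge0$ be supported in $[-r_1,r_1]$ and locally Lipschitz away from $0$, with $\int(\chi+|y\chi'|)\,dy\le Cr_1$. Then for both signs,
\[
\int\chi(y)\rho_W(x+y)\,dy=\int\chi(y)\rho_{\tilde W}(\tilde x\pm y)\,dy+O(n^{-\kappa}).
\]
\end{lemma}

\begin{proof}
Put $\alpha=1-\eps$ and fix $|y|\le2r_1$. Let $R$ be extremal in \eqref{eq:christoffel} at the point $x+\alpha y$, and put $f(z)=R(x\pm\alpha z)\omega(\pm\alpha z)$. By Lemma~\ref{lem:upper}(a), and by the maximum principle for $|z|<1/n$, this function satisfies the hypothesis of Lemma~\ref{lem:approx}. The corresponding $g$ has
\[
\int_{-r_3}^{r_3}|g(t)|^2|t|^sdt\le\alpha^{-1-s},\qquad|g(\pm y)|^2|y|^s=\alpha^{-s}e^{-2y^2/r_2^2}\rho_W(x+\alpha y).
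\]
Apply Lemma~\ref{lem:approx} to $\tilde W$ at $\tilde x$, and use the resulting polynomial in \eqref{eq:christoffel}. Since $r_1^2/r_2^2\le\eps$ and the one-point functions are $O(n)$, we obtain
\[
\rho_W(x+\alpha y)\le\rho_{\tilde W}(\tilde x\pm y)+C\eps n .
\]
Multiply by $\chi(\alpha y)$ and integrate. We have $\int|\chi(\alpha y)-\chi(y)|\,dy\le C\eps r_1$ and $\eps nr_1=n^{-\kappa}$, so one of the two inequalities follows. The other follows by exchanging the weights, with $\chi(\pm y)$ in place of $\chi(y)$.
\end{proof}

\subsection{The mean potential}

Let $u(z)=\E_Wv_P(z)$. Then $\Delta u=2\pi\varrho$, where $\varrho=\rho_W\,dy+\frac12\sum_t\gamma_t\delta_t$. If $W$ has exponent $s$ at $x\in\R$, we define the regularized value
\[
u_x=\E_W\log|P(x)|+\frac12\lim_{z\to x}\log\frac{W(z)}{|z-x|^s}.
\]
Let $w(z)=-nQ_j'(z)+\sum_t\gamma_t/(z-t)$, which equals $W'/W$ on $\R$, and let $Y=2\partial_zv_P=P'/P+w/2$. We apply the gradient estimate, in its integral form on the circle of radius $\Im z/2$ around $z$, to \eqref{eq:L2}. This gives
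\begin{equation}\label{eq:Y}
\big(\E_W|Y(z)+\ii\sigma|^2\big)^{1/2}\le\frac{CL\log\br z}{\Im z},\qquad z\in\tfrac23\D,\ \Im z>0 .
\end{equation}

\begin{lemma}\label{lem:level}
There is a function $k_n$ on $[0,\gamma]$, independent of $W$, with the following property. If $x$ and $x'$ are isolated of exponents $s$ and $s'$, if $|x-x'|\ge r_3$, and if $W$ has no zero strictly between them, then
\[
u_x-u_{x'}=k_n(s)-k_n(s')+O(n^{-\kappa/2}).
\]
\end{lemma}

\begin{proof}
\emph{The loop equation.} Integration by parts with the vector field $(z-y_a)^{-1}$ gives $\E_W(P'/P)^2=-\int\frac{w(y)}{z-y}\rho_W(y)\,dy$. Therefore
\[
\mathcal Q(z):=-\E_WY(z)^2=-\frac{w(z)^2}4-\int\frac{w(z)-w(y)}{z-y}\rho_W(y)\,dy
\]
is a rational function. It is real on $\R$, and it has poles only at the zeros of $W$. Let $d(z)$ be the minimum of $n^{-3/5}/10$ and the distance from $z$ to these zeros. We claim that
\begin{equation}\label{eq:Qbound}
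\mathcal Q(z)=\sigma^2+O\big(n\lambda/d(z)\big)\qquad\text{if }z\in\tfrac12\D\text{ and }d(z)\ge r_0 .
\end{equation}
By \eqref{eq:Y} we have $|\mathcal Q-\sigma^2|\le C(nX+X^2)$ with $X=L\log\br z/|\Im z|$. This proves the claim if $|\Im z|\ge d(z)/10$. Otherwise put $r=d(z)/2$, and apply the maximum principle on the disk $|\zeta-\Re z|\le r$ to
\[
\big(\mathcal Q(\zeta)-\sigma^2\big)\big(1-(\zeta-\Re z)^2/r^2\big)^3 .
\]
On the boundary the second factor has modulus $(2|\Im\zeta|/r)^3$, which absorbs the singularity of $X^2$. This proves \eqref{eq:Qbound}.

On the set in \eqref{eq:Qbound}, the function $q=\sqrt{\mathcal Q}=\sigma+O(\lambda/d(z))$ is therefore analytic, and real on $\R$. For $\Im z\ge r_0$, \eqref{eq:Y} gives $(\E_WY)^2+q^2=O(\lambda^2/(\Im z)^2)$ and $|\E_WY-\ii q|\ge\sigma$. Hence
\begin{equation}\label{eq:du}
2\partial_zu=\E_WY=-\ii q+O\Big(\frac{\lambda^2}{n(\Im z)^2}\Big).
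\end{equation}

\emph{Integration.} Consider the part of the rectangle $\Re z\in2I$, $0\le\Im z\le n^{-5/8}$ where $d(z)\ge r_0$. It lies above a graph, so it is simply connected. Let $A$ be a primitive of $q$ there, with $\Im A=u$ at $\ii n^{-5/8}$. Integrating \eqref{eq:du} along the top side and then downwards, we get
\[
u-\Im A=O\big(\lambda^2/(n\Im z)\big),\qquad\Im z\ge r_0 .
\]
For $0<\Im z<r_0$ we have $u-\Im A=O(\lambda^2+L\log\br z)$, by \eqref{eq:L2} and $q=O(n)$. So the mean of $|u-\Im A|$ is $O(n^{-\kappa/2})$ on every upper half circle with center $x$ or $x'$ and radius in $[r_1/4,r_1]$.

Suppose that $x<x'$. Since $q$ is real on $[x+r_0,x'-r_0]$, the function $\Im A$ has a constant value $l$ on this interval. On the annulus $r_0\le|z-x|\le r_3/2$ we have $q-\sigma=O(\lambda/|z-x|)$. Cauchy's estimates for the Laurent coefficients give, for some real $b$,
\[
q(z)=\sigma+\frac b{z-x}+O\Big(\frac\lambda{r_3}+\frac{\lambda r_0}{r_1^2}\Big),\qquad\frac{r_1}4\le|z-x|\le r_1 .
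\]
As $u(\bar z)=u(z)$, it follows that
\begin{equation}\label{eq:ucircle}
u(z)=l+\sigma|\Im z|+b\,|\arg(z-x)|+O(n^{-\kappa/2})
\end{equation}
on each circle $|z-x|=r$ with $r\in[r_1/4,r_1]$, where the error is bounded in the mean over the circle.

\emph{The coefficient $b$ is small.} Fix a smooth $\chi_0\ge0$ with support in $|\zeta-\frac12|<\frac14$ and with $\chi_0(\frac12)>0$. Put $\chi(z)=\chi_0(\frac{z-x}{r_1})-\chi_0(\frac{x-z}{r_1})$. Lemma~\ref{lem:transplant}, with $\tilde W=W$, $\tilde x=x$ and the minus sign, shows that
\[
\int_\C u\,\Delta\chi=2\pi\int_\R\chi\rho_W=O(n^{-\kappa}).
\]
By \eqref{eq:ucircle}, the same integral equals, up to $O(n^{-\kappa/2})$,
\[
2\int_\R\Big(\sigma+\frac b{y-x}\Big)\chi(y)\,dy=4b\int_0^1\chi_0(y)\frac{dy}y .
\]
Hence $b=O(n^{-\kappa/2})$.

\emph{Conclusion.} Jensen's formula on the circle $|z-x|=r_1$, together with \eqref{eq:ucircle}, gives
\[
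u_x=l+\frac{2\sigma r_1}\pi-\frac s2\log r_1-\int_{-r_1}^{r_1}\log\frac{r_1}{|y|}\,\rho_W(x+y)\,dy+O(n^{-\kappa/2}).
\]
By Lemma~\ref{lem:transplant}, the integral depends only on $n$ and $s$, up to $O(n^{-\kappa})$. So $u_x=l+k_n(s)+O(n^{-\kappa/2})$. The mirror image of this argument applies at $x'$, with the same $l$.
\end{proof}

We also need a rough one-sided bound when $x$ is close to other zeros of $W$.

\begin{lemma}\label{lem:near}
Let $x'$ be isolated of exponent $s'$. Let $x\in I$ with $|x-x'|\le3r_3$, and let $s$ be the exponent of $W$ at $x$. Then
\[
u_x-u_{x'}\le\Big(\frac{s-s'}2+(6+2\gamma)\kappa\Big)\log n .
\]
\end{lemma}

\begin{proof}
Put $z=x+\ii/n$ and $\zeta=x'+\ii/n$. We have
\[
u(z)=u_x-\frac s2\log n+\frac12\int_{y\ne x}\log\Big(1+\frac1{n^2(y-x)^2}\Big)d\varrho(y)+O(1),
\]
and similarly at $\zeta$. The integral is non-negative. At $x'$ it is also bounded. Indeed, for $0<|y-x'|<r_3$ the measure $\varrho$ has density $O(n)$. For the remaining part, the imaginary part of \eqref{eq:Y} at $x'+\ii r_3$ gives $\int\frac{d\varrho(y)}{(y-x')^2+r_3^2}\le Cn/r_3$. It is therefore enough to prove that
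\begin{equation}\label{eq:neargoal}
2u(z)-2u(\zeta)\le(11+3\gamma)\kappa\log n+C .
\end{equation}

Let $\hat W(y)=W(y)/|y-\zeta|^2$, let $p_k$ be the orthonormal polynomials for $\hat W$, and let
\[
\mathcal K(z)=\sum_{k=0}^N|p_k(z)|^2=\max\Big\{|R(z)|^2:\ \deg R\le N,\ \int_\R|R|^2\hat W=1\Big\}.
\]
Write the Vandermonde determinant of $y_1,\dots,y_N,z$ in terms of the $p_k$ and expand along its last column. This shows that $\E_{\hat W}|P(z)|^2$ is a constant multiple of $\mathcal K(z)$. Hence $\E_W|P(z)/P(\zeta)|^2=\mathcal K(z)/\mathcal K(\zeta)$, and by Jensen's inequality
\[
2u(z)-2u(\zeta)\le\log\frac{\mathcal K(z)W(z)}{\mathcal K(\zeta)W(\zeta)} .
\]
If $\int|R|^2\hat W=1$, then Lemma~\ref{lem:upper}(b) applies to $R/(6r_3)$ at $y=x$. Thus $\mathcal K(z)W(z)\le Cnr_3^2$. Lemma~\ref{lem:approx} at $x'$ with $f=1$ gives a polynomial $R$ with
\[
|R(\zeta)|^2W(\zeta)\ge cn^{-s'},\qquad\int|R|^2\hat W\le n^2\int|R|^2W\le Cn^2r_2^{1+s'} .
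\]
So the ratio is at most $C(nr_3)^2(nr_2)^{1+\gamma}$, which is \eqref{eq:neargoal}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:screening}}

For distinct $x,x'\in(a,b)$ we move the charge $\gamma$ gradually from $x'$ to $x$. The weights
\[
W_s(y)=W(y)|y-x|^s|y-x'|^{\gamma-s},\qquad0\le s\le\gamma,
\]
are admissible, since they arise by adding a unit mass to $\xi_i$. With $u_x$ and $u_{x'}$ taken for $W_s$,
\begin{align*}
\frac d{ds}\log\E_W\big(|P(x)|^s|P(x')|^{\gamma-s}\big)&=\E_{W_s}\log\frac{|P(x)|}{|P(x')|}\\
&=u_x-u_{x'}-\frac12\log\frac{W(x)}{W(x')}+\Big(s-\frac\gamma2\Big)\log|x-x'| .
\end{align*}
Integration gives the exact formula
\begin{equation}\label{eq:interp}
\log\frac{\Xi(x)}{\Xi(x')}=\int_0^\gamma(u_x-u_{x'})\,ds .
\end{equation}

Let $x,x'\in[a+r_3,b-r_3]$ and $|x-x'|\ge r_3$. By Lemma~\ref{lem:level}, the values of the integrand at $s$ and at $\gamma-s$ add up to $O(n^{-\kappa/2})$. This proves \eqref{eq:sharp} for such points. Two closer points are compared through a third one.

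If $x$ is within $r_3$ of $a$ or $b$, choose $x'\in(a,b)$ at distance $2r_3$ from $x$. Then $x'$ is isolated for $W_s$. By \eqref{eq:interp} and Lemma~\ref{lem:near} we get $\Xi(x)\le n^{\gamma(6+2\gamma)\kappa}\,\Xi(x')$. Together with \eqref{eq:sharp} this gives \eqref{eq:crude}. \qed

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We take $x_*=0$ and use the notation of Section~\ref{subsec:edge}. Put $C_S=\sum_{j\in S}C_{\beta_{ij}}$ and fix $\kappa>0$ with $(4+C_S)\kappa\le1/10$. Let
\[
K=\lfloor(\log n)^{10}\rfloor,\qquad t_l=\Big(\frac{3\pi l}{2c_*n}\Big)^{2/3},\qquad x_0=-t_K .
\]
The point $x_0$ is not a particle; it serves as a wall. For $l\le3K^2$ we have $n\mu_i([0,t_l])=l+o(1)$.

\subsection{Integrating out the screening species}

Let $\mathcal X$ be the configuration of all species that are not in $S$. We call $\mathcal X$ \emph{good} if these species satisfy (a)--(c) of Theorem~\ref{thm:rigid}, with the constant for $D=1$. This has probability $1-o(1)$. A good configuration has no particle of a species from $S'$ in $[-\delta,\delta]$. By Lemma~\ref{lem:edge} and parts (b) and (c), it satisfies
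\begin{equation}\label{eq:locations}
x_1\ge-C\Big(\frac{\log n}n\Big)^{2/3},\qquad|x_l-t_l|\le C\,\frac{\log^2n}{n^{2/3}l^{1/3}}\quad\text{for }K\le l\le2K^2 .
\end{equation}

Given $\mathcal X$, the species in $S$ are independent orthogonal polynomial ensembles. Consider the marginal density of $\mathcal X$ as a function of one particle $x$ of species $i$. Let $W_j$ be the weight \eqref{eq:W} produced by $\mathcal X$ without $x$, and let $\Xi_j$ be the corresponding function in Proposition~\ref{prop:screening}. Integration over species $j$ contributes a factor proportional to
\[
\E_{W_j}|P(x)|^{\beta_{ij}}=W_j(x)^{-\beta_{ij}/2}\,\Xi_j(x).
\]
So the marginal density is proportional to
\begin{equation}\label{eq:marginal}
\Phi_*(x)\prod_{j\in S}\Xi_j(x),\qquad\Phi_*(x)=\exp\Big(-nQ_*(x)-\sum_{k\in S'}\beta_k^*U^{\xi_k}(x)\Big)\prod_y|x-y|^{\beta_*},
\end{equation}
where $y$ runs over the other particles of species $i$. This is where $\beta_*$ appears.

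Let $\mathcal F$ be $\mathcal X$ with $x_1,\dots,x_K$ deleted, and let $\xi_i^{\mathcal F}$ be what remains of $\xi_i$. We call $\mathcal F$ good if it can be completed to a good $\mathcal X$. Put
\[
V(x)=nQ_*(x)+\beta_*U^{\xi_i^{\mathcal F}}(x)+\sum_{k\in S'}\beta_k^*U^{\xi_k}(x).
\]

\begin{lemma}\label{lem:field}
If $\mathcal F$ is good and $-3t_K\le x<x_{K+1}$, then
\[
V'(x)=\sum_{l=K+1}^{K^2}\frac{\beta_*}{x_l-x}+\Theta(x)+O\big(n^{2/3}K^{-4/3}\log^2n\big).
\]
The function $\Theta$ depends only on $n$, $\beta_*$ and $c_*$. On $[-3t_K,3t_K]$ it satisfies $|\Theta|\le Cn^{2/3}K^{2/3}$ and $|\Theta'|\le Cn^{4/3}K^{-2/3}$.
\end{lemma}

\begin{proof}
Put $t=t_{K^2}$. Apart from $x_{K+1},\dots,x_{K^2}$, the measure $\xi_i^{\mathcal F}$ is the restriction of $\xi_i$ to $\R\setminus(-\delta,t]$, up to $O(\log^2n)$ particles near $t$. We replace this restriction by that of $n\mu_i$, and $\xi_k$ by $n\mu_k$ for $k\in S'$. By Theorem~\ref{thm:rigid}(c) and integration by parts, the total error in $V'(x)$ is $O(t^{-1}\log^2n)$. By \eqref{eq:psiprime}, the result is the value at $z=x$ of the analytic function
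\[
n\beta_*\Big(\frac1\pi\int_0^t\frac{h(y)\sqrt y}{z-y}\,dy-h(z)\sqrt{-z}\Big),\qquad|z|<t .
\]
Let $\Theta(z)$ be the same expression with $h$ replaced by $c_*$. By scaling, $\Theta=O(nt^{1/2})$ and $\Theta'=O(nt^{-1/2})$ for $|z|\le t/2$. Replacing first $h(y)$ by $h(z)$, and then $h(z)$ by $c_*$, costs $O(nt^{3/2})=O(K^2)$.
\end{proof}

\subsection{Separation of the extreme particles}

\begin{lemma}\label{lem:separation}
With probability $1-o(1)$ we have $x_{l+1}-x_l\ge n^{-4/5}$ for $l=0,\dots,K$.
\end{lemma}

\begin{proof}
We first bound the size of clusters. Let $\mathcal X$ be good, $|t|\le2t_K$, $\eta_1=n^{-3/4}$ and $\eta_2=n^{-7/10}$. Since $\Im F_i(z)=O(|z|^{1/2})$ near $0$, Theorem~\ref{thm:rigid}(a) gives
\[
\int\log\frac{|t+\ii\eta_2-y|}{|t+\ii\eta_1-y|}\,d\xi_i(y)\le C\log n+Cn\eta_2t_K^{1/2}\le C\log n .
\]
The integrand is non-negative, and it is at least $\frac1{21}\log n$ on $[t,t+\eta_1]$. So there is a constant integer $m$ such that each of these intervals contains at most $m$ particles of species $i$.

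Put $g_l=x_{l+1}-x_l$. Then $g_0\ge n^{-2/3}$, and among any $m$ consecutive gaps $g_l$ with $1\le l\le K$, one is at least $n^{-3/4}/m$. Suppose that some gap is below $n^{-4/5}$. Looking at the first such gap and at most $m$ of its predecessors, we find $l\in\{1,\dots,K\}$ with
\begin{equation}\label{eq:drop}
g_{l-1}\ge n^{-4/5}\qquad\text{and}\qquad g_l\le n^{-\tau}g_{l-1},\qquad\text{where }\tau=\frac1{30m}.
\end{equation}

Fix $l$, and condition on all of $\mathcal X$ except $x_l$. We may assume that for some position of $x_l$ the configuration is good and \eqref{eq:drop} holds. Then $(a,b)=(x_{l-1},x_{l+1})$ has length between $n^{-4/5}$ and $3t_K$, and Proposition~\ref{prop:screening} applies on it to each $\Xi_j$. On the right half of $(a,b)$, Lemma~\ref{lem:field} gives
\[
(\log\Phi_*)'(x)\le\frac{2\beta_*K}{b-a}+Cn^{2/3}K^{2/3}\le\frac1r,\qquad\text{where }r=\frac{b-a}{K^2}.
\]
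So $\Phi_*(x)\le e\,\Phi_*(x')$ whenever $b-r\le x'\le x<b$. Under \eqref{eq:drop} the particle $x_l$ is within $n^{-\tau}(b-a)$ of $b$. We compare the density \eqref{eq:marginal} there with its values on $[b-r,b-r/2]$. We use \eqref{eq:crude} within distance $r_3$ of $b$, and \eqref{eq:sharp} elsewhere. The conditional probability of \eqref{eq:drop} is then at most
\[
\frac Cr\big(n^{-\tau}(b-a)+n^{C_S\kappa}r_3\big)\le CK^2\big(n^{-\tau}+n^{-1/10}\big).
\]
Summation over $l$ completes the proof.
\end{proof}

For good $\mathcal F$, let $\Omega_{\mathcal F}$ be the set of $(x_1,\dots,x_K)$ that satisfy the inequalities of Lemma~\ref{lem:separation}. Let $f_{\mathcal F}$ be the probability density on $\R^K$ proportional to
\begin{equation}\label{eq:local}
\mathbf 1_{\Omega_{\mathcal F}}\prod_{1\le k<l\le K}(x_l-x_k)^{\beta_*}\prod_{l=1}^Ke^{-V(x_l)} .
\end{equation}

\begin{lemma}\label{lem:local}
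Given a good $\mathcal F$ and given that $(x_1,\dots,x_K)\in\Omega_{\mathcal F}$, the density of $(x_1,\dots,x_K)$ is $(1+o(1))f_{\mathcal F}$, uniformly.
\end{lemma}

\begin{proof}
Start from any point of $\Omega_{\mathcal F}$. For $l=1,\dots,K$ in turn, move $x_l$ to $x_0+ln^{-4/5}$. In each move the old and the new position lie between the same two neighbors, at distance at least $n^{-4/5}$ from both. Every configuration on the way differs from a good one in at most $K$ particles. So it gives a $CK$-environment, and $CK\le L/2$. By \eqref{eq:marginal} and \eqref{eq:sharp}, each move changes the true density and \eqref{eq:local} by the same factor, up to $1+O(n^{-\kappa/2})$. The final configuration does not depend on the initial one, and $Kn^{-\kappa/2}\to0$.
\end{proof}

\subsection{Comparison with the Gaussian ensemble}

Consider the gas with a single species of $n$ particles, exponent $\beta_*$ and field
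\[
\tilde Q(x)=\beta_*(x-R)^2/R^2,\qquad R=2c_*^{-2/3}.
\]
Its equilibrium measure is the semicircle law on $[0,2R]$. The point $0$ is a regular left edge with $S=\emptyset$, and with the same $\beta_*$ and $c_*$. All results of this section apply to it, and we mark the corresponding objects by a tilde. Put
\[
s=n^{-2/3}K^{-1/3}\log^3n=o(n^{-2/3}).
\]

We use Holley's inequality in the form of Karlin and Rinott \cite[Theorem 2.2]{KR}. Suppose that two probability densities on $\R^K$ satisfy
\begin{equation}\label{eq:holley}
f_1(\mathbf x)f_2(\mathbf y)\le f_1(\mathbf x\wedge\mathbf y)f_2(\mathbf x\vee\mathbf y)\qquad\text{for all }\mathbf x,\mathbf y,
\end{equation}
where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. Then $\int Gf_1\le\int Gf_2$ for every bounded $G$ that is increasing in each coordinate.

\begin{lemma}\label{lem:sandwich}
Let $\mathcal F$ and $\tilde{\mathcal F}$ be good. Then \eqref{eq:holley} holds for $f_1=f_{\mathcal F}$ and $f_2(\mathbf y)=\tilde f_{\tilde{\mathcal F}}(y_1-s,\dots,y_K-s)$. The same is true with the two gases exchanged.
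\end{lemma}

\begin{proof}
By \eqref{eq:locations} we have
\begin{equation}\label{eq:ordered}
\tilde x_l+s\ge x_l+s/2,\qquad K<l\le K^2 .
\end{equation}
So both walls for $f_2$ lie to the right of the corresponding walls for $f_1$. The constraints on the inner gaps are preserved by $\wedge$ and $\vee$. Thus the indicator functions in \eqref{eq:local} satisfy \eqref{eq:holley}. So does each factor $(x_l-x_k)^{\beta_*}$, by concavity of the logarithm. For the remaining factors it is enough to show that $V'(x)\ge\tilde V'(x-s)$ for $x_0+s<x<x_{K+1}$.

By Lemma~\ref{lem:field}, the difference $V'(x)-\tilde V'(x-s)$ equals
\[
\beta_*\sum_{l=K+1}^{K^2}\Big(\frac1{x_l-x}-\frac1{\tilde x_l+s-x}\Big)+O\big(sn^{4/3}K^{-2/3}\big)+O\big(n^{2/3}K^{-4/3}\log^2n\big).
\]
By \eqref{eq:ordered} all terms of the sum are positive, and those with $l\le2K$ are at least $cs/t_K^2$. So the sum is at least
\[
c\,sn^{4/3}K^{-1/3}=c\,n^{2/3}K^{-2/3}\log^3n,
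\]
which dominates both error terms. The argument is symmetric in the two gases.
\end{proof}

We can now finish the proof. Let $G$ be a bounded Lipschitz function on $\R^k$ that is increasing in each coordinate, and put
\[
G_n(\mathbf x)=G\big((c_*n)^{2/3}x_1,\dots,(c_*n)^{2/3}x_k\big).
\]
By Lemmas~\ref{lem:separation} and \ref{lem:local}, the expectation $\E G_n$ is, up to $o(1)$, an average of $\int G_nf_{\mathcal F}$ over good $\mathcal F$. The same holds for the Gaussian gas. By Lemma~\ref{lem:sandwich},
\[
\Big|\int G_nf_{\mathcal F}-\int G_n\tilde f_{\tilde{\mathcal F}}\Big|\le Cn^{2/3}s=o(1),
\]
uniformly over good $\mathcal F$ and $\tilde{\mathcal F}$. Hence $\E G_n-\tilde\E G_n\to0$.

With probability $1-o(1)$ the Gaussian gas has no particle below $-\delta$. The substitution $y=2\sqrt n\,(R-x)/R$ turns it into the ensemble of \eqref{eq:RRV}, and $n^{1/6}(2\sqrt n-y)=(c_*n)^{2/3}x$. Therefore
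\[
\lim_{n\to\infty}\E G_n=\E\,G\big(\Lambda_1(\beta_*),\dots,\Lambda_k(\beta_*)\big).
\]
Such functions $G$ approximate the indicator functions of upper orthants from above and from below, so this implies convergence in distribution. Right edges reduce to left edges by $x\mapsto-x$. Theorem~\ref{thm:main} is proved. \qed

\end{document}
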